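\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}

\title{A short proof of corrected maximum principles for forward-backward
stochastic Volterra equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:} Agram, {\O}ksendal and Yakhlef stated a sufficient
and a necessary maximum principle for forward-backward stochastic Volterra
equations with jumps and partial information. We show by examples that the
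statements need correction, and we prove corrected versions for the same
systems. The state and adjoint processes are assumed square integrable. The
necessary principle also uses a stability and a uniform integrability
condition, which we verify under standard bounds on the derivatives of the
coefficients. Both principles follow from one exact formula for the increment
of the performance functional. Its proof needs only martingale representation,
the It\^o isometry and Fubini's theorem.

\section{Introduction}

This note gives a short proof of the two maximum principles of Agram,
{\O}ksendal and Yakhlef \cite[Theorems 2.1 and 2.2]{AOY}, in corrected form. A
deterministic example shows both the idea and the need for a correction. Let an
effort rate $u$ produce the utility $Y$ and the net reward $J$ given by
\begin{equation}\label{toy}
Y(t)=\int_t^T(s-t)u(s)\,ds,\qquad J(u)=Y(0)-\frac12\int_0^Tu(s)^2ds.
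\end{equation}
Only the equation at $t=0$ matters, and the best rate is $u(s)=s$. In
\cite{AOY} the state equations are first differentiated in $t$. The Hamiltonian
printed there is in this case $-v^2/2-sv$, with maximiser $v=-s$. We shall not
differentiate the state equations. We regard a Volterra equation as a family of
constraints, one for each $t$, and give each constraint its own random Lagrange
multiplier.

In the general problem the noise consists of a Brownian motion $B$ and an
independent compensated Poisson random measure $\tilde N$ with L\'evy measure
$\nu$. Their augmented natural filtration is $\mathbb F=\{\mathcal F_t\}$, and
$\E_t=\E[\,\cdot\mid\mathcal F_t]$. The controller observes a subfiltration
$\mathbb G=\{\mathcal G_t\}$. To treat both noises at once, we put
$\mathbb V=\R\times L^2(\nu)$ and write, for a $\mathbb V$-valued process
$\phi=(\phi_0,\phi_1)$,
\[
\phi(s)\,dM(s)=\phi_0(s)\,dB(s)+\int_{\R\setminus\{0\}}\phi_1(s,e)\,\tilde N(ds,de).
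\]

The theorems of \cite{AOY} are false as printed, so we cannot prove them
verbatim. We keep the full system, with jumps, partial information and a
generator depending on all its variables. We make the integrability assumptions
explicit, and we make three amendments, each explained by an example in
Section~4.
\begin{enumerate}
\item The memory term of the generator enters the Hamiltonian with the opposite
sign and, in general, with a weight depending on two times; see \eqref{dict}.
\item Concavity is required of $\varphi+\lambda(T)\eta$, where $\varphi$ is the
terminal reward, $\eta$ the terminal function of the backward equation and
$\lambda$ its adjoint process. This follows from the hypotheses of \cite{AOY}
when $\lambda(T)\ge0$.
\item The necessary condition is asserted at almost every time.
\end{enumerate}
Section~2 contains the proof and the translation into the variables of
\cite{AOY}. Section~3 is not needed for the proof. It shows that, under standard
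bounds, the adjoint processes exist and our technical conditions hold.

Two methods have been used for such problems. The first differentiates the
equations in $t$ and combines the It\^o product rule with Hida--Malliavin
duality; see \cite{AO}, \cite{AOY}, \cite{AOY2} and \cite{DNY}. The infinite
horizon Hamiltonian of \cite{DNY} already has the corrected sign, but keeps a
weight depending on one time. Di Nunno and Giordano \cite{DG} use the
non-anticipating derivative, which is the operator $\D$ below. The second method
goes back to Yong \cite{Y}. It linearises the state equations, proves that the
difference quotients converge, and applies a duality theorem for linear Volterra
equations. It gives necessary conditions for forward-backward systems with
Brownian noise and full information; see \cite{WS}, \cite{SWY} and \cite{WZ}.

The works closest to this note are \cite{WZ} and \cite{H}. Without jumps, our
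adjoint equations are a compact form of those of Wang and Zhang
\cite[(3.15)]{WZ}, who build on \cite{SWY} and also allow non-convex control
sets. In particular, the non-adapted multiplier comes from these papers. For
forward equations, Hamaguchi \cite{H} obtained both principles without It\^o's
formula, from an integrated Hamiltonian like ours. The concavity argument is
Mangasarian's \cite{Ma}, and exact increment formulas are classical in
deterministic control. Our simplification is to apply Yong's pairing directly to
the two nonlinear equations, so that one identity yields both principles. We
need no linearised system, no theory of backward Volterra equations, no
Malliavin calculus and no smoothness of the solutions in $t$.

\section{Stochastic maximum principles}

We study the system
\begin{align}
X(t)&=\xi(t)+\int_0^tb(t,s,X(s),u(s))\,ds+\int_0^t\Sigma(t,s,X(s),u(s))\,dM(s),
\label{X}\\
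Y(t)&=\eta(X(T))+\int_t^Tg(t,s,X(s),Y(s),W(t,s),u(s))\,ds-\int_t^TW(t,s)\,dM(s),
\label{Y}
\end{align}
for $t\in[0,T]$. In the notation of \cite{AOY}, $\Sigma=(\sigma,\theta)$ and
$W=(Z,K)$. The aim is to maximise
\begin{equation}\label{J}
J(u)=\E\Big[\int_0^Tf(s,X(s),Y(s),u(s))\,ds+\varphi(X(T))+\psi(Y(0))\Big]
\end{equation}
over a given family $\mathcal U$ of $\mathbb G$-predictable controls with values
in an open interval $\mathbb U$. The functions $\xi,\eta,\varphi,\psi$ are
deterministic, and the last three are $C^1$. The coefficients $b,\Sigma,g,f$ may
be random. They are jointly measurable, and predictable in $(s,\omega)$.

Since $J$ involves $Y(0)$ and $X(T)$, we use the following measures on $[0,T]$:
\[
m_0(dt)=\delta_0(dt)+dt,\qquad m_T(dt)=dt+\delta_T(dt).
\]

\noindent\textbf{Standing assumption.} Each $u\in\mathcal U$ comes with an
adapted solution of \eqref{X}--\eqref{Y} for which the terms of \eqref{J} are
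absolutely integrable. Along this solution, $X\in L^2(m_T\otimes P)$,
$Y\in L^2(m_0\otimes P)$ and $\eta(X(T))\in L^2(P)$. Also $b,\Sigma$ are square
integrable for $m_T(dt)\,ds\,dP$ on $\{s\le t\}$, and $g,W$ are square integrable
for $m_0(dt)\,ds\,dP$ on $\{t\le s\}$.

\medskip
Our tool is the It\^o representation theorem \cite[Section 5.3]{A}: for each
$F\in L^2(\mathcal F_T)$ there is a unique predictable
$\D F\in L^2(ds\otimes P;\mathbb V)$ with $F=\E F+\int_0^T\D_sF\,dM(s)$.
Conditioning and the It\^o isometry then give, for predictable square integrable
$a$ and $\phi$,
\begin{equation}\label{pair}
\E\Big[F\Big(\int_0^Ta\,ds+\int_0^T\phi\,dM\Big)\Big]
=\E\int_0^T\big\{\E_s[F]\,a(s)+\langle\D_sF,\phi(s)\rangle\big\}\,ds.
\end{equation}

The multiplier of \eqref{X} is an adapted process $\pi\in L^2(m_T\otimes P)$.
The multiplier of \eqref{Y} is a family $\Lambda\in L^2(m_0\otimes P)$ of
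$\mathcal F_T$-measurable random variables. They define the \emph{Hamiltonian}
\begin{equation}\label{H}
\begin{split}
H(s,x,y,w,v)={}&f(s,x,y,v)
+\int_{[0,s]}\E_s[\Lambda(t)]\,g(t,s,x,y,w(t),v)\,m_0(dt)\\
&+\int_{[s,T]}\big\{\E_s[\pi(t)]\,b(t,s,x,v)
+\langle\D_s\pi(t),\Sigma(t,s,x,v)\rangle\big\}\,m_T(dt).
\end{split}
\end{equation}
The variable $w$ stands for the path $W(\cdot,s)$ and ranges over
$\mathcal W_s=L^2([0,s],m_0;\mathbb V)$. We speak of the \emph{BSDE case} when
neither $g$ nor any of the solutions $W$ depends on $t$. In that case one may
instead take for $\mathcal W_s$ the subspace of constant paths.

Put $\Theta(s)=(X(s),Y(s),W(\cdot,s),u(s))$. Fix $\hat u\in\mathcal U$. A hat
denotes evaluation along $\hat u$, and $\Delta$ denotes the value along another
control $u$ minus the value along $\hat u$, the multipliers being kept fixed.
Finally, let
\[
\lambda(T)=\int_{[0,T]}\Lambda\,dm_0,\qquad\Phi=\varphi+\lambda(T)\eta.
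\]

\begin{definition}\label{def}
We call $(\pi,\Lambda)$ an \emph{adjoint pair} for $\hat u$ if, for almost every
$(s,\omega)$, the function $H(s,\cdot)$ is well defined and $C^1$ on
$\R^2\times\mathcal W_s\times\mathbb U$, and
\begin{gather}
\partial_x\hat H(s)=\pi(s),\qquad \pi(T)=\Phi'(\hat X(T)),\label{ax}\\
\partial_y\hat H(s)=\E_s[\Lambda(s)],\qquad \E[\Lambda(0)]=\psi'(\hat Y(0)),
\label{ay}\\
\langle\nabla_w\hat H(s),w\rangle
=\int_{[0,s]}\langle\D_s\Lambda(t),w(t)\rangle\,m_0(dt),\qquad w\in\mathcal W_s.
\label{aw}
\end{gather}
\end{definition}

Introduce the first order Taylor remainders
\begin{gather*}
R_H(s)=\Delta H(s)-\langle\nabla\hat H(s),\Delta\Theta(s)\rangle,\\
R_\Phi=\Delta\Phi-\Phi'(\hat X(T))\Delta X(T),\qquad
R_\psi=\Delta\psi-\psi'(\hat Y(0))\Delta Y(0).
\end{gather*}

\begin{lemma}[Increment formula]\label{lem}
If $(\pi,\Lambda)$ is an adjoint pair for $\hat u$, then for all
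$u\in\mathcal U$
\begin{equation}\label{inc}
J(u)-J(\hat u)=\E\Big[\int_0^T\big\{\partial_v\hat H(s)\Delta u(s)+R_H(s)\big\}\,ds
+R_\Phi+R_\psi\Big].
\end{equation}
The expression in braces is integrable for $ds\otimes P$.
\end{lemma}

\begin{proof}
Take the increments of \eqref{X} and \eqref{Y}, multiply them by $\pi(t)$ and
$\Lambda(t)$, apply \eqref{pair}, and integrate in $t$. All integrands are
products of two square integrable factors, so Fubini's theorem gives
\begin{align*}
\E\int\pi\,\Delta X\,dm_T
&=\E\int_0^T\!\!\int_{[s,T]}\big\{\E_s[\pi(t)]\Delta b
+\langle\D_s\pi(t),\Delta\Sigma\rangle\big\}\,m_T(dt)\,ds,\\
\E\int\Lambda\,(\Delta Y-\Delta\eta)\,dm_0
&=\E\int_0^T\!\!\int_{[0,s]}\big\{\E_s[\Lambda(t)]\Delta g
-\langle\D_s\Lambda(t),\Delta W\rangle\big\}\,m_0(dt)\,ds,
\end{align*}
where the increments on the right are taken at $(t,s)$. By \eqref{H} and
\eqref{aw}, the right sides add up to
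\[
\E\int_0^T\big\{\Delta H-\Delta f
-\langle\nabla_w\hat H,\Delta W(\cdot,s)\rangle\big\}\,ds.
\]
By \eqref{ax}, \eqref{ay} and the adaptedness of $\Delta Y$, the left sides add
up to
\[
\E\Big[\int_0^T\big\{\partial_x\hat H\Delta X+\partial_y\hat H\Delta Y\big\}\,ds
+\Phi'(\hat X(T))\Delta X(T)+\psi'(\hat Y(0))\Delta Y(0)-\lambda(T)\Delta\eta\Big].
\]
Each term in these two expressions is integrable. Equate them, solve for
$\E\int_0^T\Delta f\,ds$, and add $\E[\Delta\varphi+\Delta\psi]$.
\end{proof}

Under concavity the remainders are nonpositive, and for small perturbations they
are negligible. These two observations give the two principles.

\subsection{A sufficient maximum principle}

\begin{theorem}\label{suff}
Let $\hat u\in\mathcal U$ have an adjoint pair, and put
$h_s(v)=H(s,\hat X(s),\hat Y(s),\hat W(\cdot,s),v)$. Suppose that the following
hold for almost every $s$.
\begin{itemize}
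\item (Concavity) The functions $\psi$, $\Phi$ and $H(s,\cdot)$ are almost surely
concave.
\item (Maximum condition) For each $v\in\mathbb U$, the variable $h_s(v)$ is
integrable and
\[
\E[h_s(v)\mid\mathcal G_s]\le\E[h_s(\hat u(s))\mid\mathcal G_s]\quad\text{a.s.}
\]
\end{itemize}
Then $J(u)\le J(\hat u)$ for all $u\in\mathcal U$.
\end{theorem}

\begin{proof}
The three remainders are nonpositive. By \eqref{inc} it suffices to show that
$\rho(s)=h_s'(\hat u(s))\Delta u(s)+R_H(s)$ has nonpositive mean for almost
every $s$.

Fix $s$ and a compact interval $I\subset\mathbb U$, and let
$A=\{u(s),\hat u(s)\in I\}\in\mathcal G_s$. By concavity, $h_s'$ on $I$ lies
between the slopes of two fixed chords, one on each side of $I$. Thus $h_s$ has
an integrable Lipschitz constant on $I$. The maximum condition gives
\[
\E\big[1_A\{h_s(\zeta)-h_s(\hat u(s))\}\big]\le0
\]
for simple $\mathcal G_s$-measurable $\zeta$ with values in $I$. By uniform
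approximation, $\zeta$ need not be simple. Take
$\zeta=\hat u(s)+\epsilon\Delta u(s)$ on $A$, divide by $\epsilon$ and let
$\epsilon\downarrow0$. Dominated convergence gives
$\E[1_Ah_s'(\hat u(s))\Delta u(s)]\le0$, so $\E[1_A\rho(s)]\le0$. Now let
$I\uparrow\mathbb U$.
\end{proof}

\subsection{A necessary maximum principle}

Consider the directions
\begin{equation}\label{mu}
\mu(s)=\alpha1_{(t,t']}(s),\qquad 0\le t<t'\le T,\quad
\alpha\text{ bounded and }\mathcal G_t\text{-measurable}.
\end{equation}
As in \cite{AOY}, we suppose for each such $\mu$ that $u=\hat u+\epsilon\mu$
belongs to $\mathcal U$ when $|\epsilon|$ is small. Along these controls we
require:
\begin{description}
\item[(N1)] $\E\big[\int_0^T|\Delta\Theta(s)|^2ds+|\Delta X(T)|^2\big]
+|\Delta Y(0)|^2=O(\epsilon^2)$.
\item[(N2)] The families $|\nabla H(\cdot,\hat\Theta+\tau\Delta\Theta)|^2$ and
$|\Phi'(\hat X(T)+\tau\Delta X(T))|^2$, indexed by $\tau\in[0,1]$ and small
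$\epsilon$, are uniformly integrable for $ds\otimes P$ and $P$, respectively.
\end{description}
In \cite{AOY} the state is taken to be differentiable in $\epsilon$, and
derivatives are passed under the integrals. Condition (N1) is weaker than
differentiability in $L^2$, and (N2) justifies the passage to the limit. Both
are verified under standard bounds in Section~3.

\begin{theorem}\label{nec}
Let $\hat u\in\mathcal U$ have an adjoint pair, and let the conditions above hold
for every direction \eqref{mu}. Then
\begin{equation}\label{grad}
\frac{d}{d\epsilon}J(\hat u+\epsilon\mu)\Big|_{\epsilon=0}
=\E\int_0^T\partial_v\hat H(s)\mu(s)\,ds,
\end{equation}
and these two statements are equivalent:
\begin{description}
\item[(i)] The derivative \eqref{grad} vanishes for every direction \eqref{mu}.
\item[(ii)] $\E[\partial_v\hat H(t)\mid\mathcal G_t]=0$ a.s., for almost every
$t\in[0,T]$.
\end{description}
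\end{theorem}

\begin{proof}
With norms in $L^2(ds\otimes P)$, the fundamental theorem of calculus and the
Cauchy--Schwarz inequality give
\[
\E\int_0^T|R_H|\,ds\le\|\Delta\Theta\|\sup_{0\le\tau\le1}
\big\|\nabla H(\cdot,\hat\Theta+\tau\Delta\Theta)-\nabla\hat H\big\|.
\]
The first factor is $O(|\epsilon|)$. Along any sequence $(\epsilon_n,\tau_n)$
with $\epsilon_n\to0$, the difference of gradients tends to zero in measure by
continuity, hence in $L^2$ by (N2). So the left side is $o(\epsilon)$. In the
same way $\E|R_\Phi|$ and $R_\psi$ are $o(\epsilon)$; note that $Y(0)$ is
deterministic. Now \eqref{inc} gives \eqref{grad}.

Since $\mu(s)$ is $\mathcal G_s$-measurable, (ii) implies (i). Conversely, let
$t<T$ be a Lebesgue point of the $L^2(P)$-valued function
$s\mapsto\partial_v\hat H(s)$, as almost every $t$ is. Divide \eqref{grad} by
$t'-t$ and let $t'\downarrow t$. Then (i) yields
$\E[\alpha\,\partial_v\hat H(t)]=0$ for all bounded $\mathcal G_t$-measurable
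$\alpha$, which is (ii).
\end{proof}

The last step also gives the equality in (ii) at every $t<T$ where
$\partial_v\hat H$ is right continuous in $L^1(P)$.

\subsection{The differential form of the Hamiltonian}

We now pass to the variables $p$, $Q=(q,r)$ and $\lambda$ of \cite{AOY}. Fix
$(s,x,y,w,v)$ and write $G(t)=g(t,s,x,y,w(t),v)$. When $b$, $\Sigma$ and $G$ are
$C^1$ in $t$, put
\begin{align*}
\cH^\circ={}&f+p(s)b(s,s)+\langle Q(s),\Sigma(s,s)\rangle+\lambda(s)G(s)\\
&+\int_s^T\big\{\E_s[p(t)]\,\partial_tb(t,s)
+\langle\D_sp(t),\partial_t\Sigma(t,s)\rangle\big\}\,dt,\\
\cH^\pm={}&\cH^\circ\pm\int_0^s\lambda(t)G'(t)\,dt.
\end{align*}
The Hamiltonian of \cite[(2.6)--(2.8)]{AOY} is $\cH^+$, with $G'$ expanded by
the chain rule and $\D$ written as in \eqref{CO} below. (We read the factor
$p(t)$ printed there as $\E_s[p(t)]$. This makes the Hamiltonian adapted and
changes no conditional expectation given $\mathcal G_s$.) For a Hamiltonian
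$\cH$, the adjoint equations of \cite{AOY} are
\begin{equation}\label{old}
\begin{aligned}
dp&=-\partial_x\hat\cH\,ds+Q\,dM,&
p(T)&=\varphi'(\hat X(T))+\lambda(T)\eta'(\hat X(T)),\\
d\lambda&=\partial_y\hat\cH\,ds+\partial_w\hat\cH\,dM,&
\lambda(0)&=\psi'(\hat Y(0)).
\end{aligned}
\end{equation}
Here $\partial_w\cH\in\mathbb V$ is the gradient with respect to a constant
shift $(z,k)$ of the path $w$.

\begin{proposition}\label{prop}
Given multipliers $\pi,\Lambda$ as in \eqref{H}, define
\begin{equation}\label{cum}
p(t)=\E_t\int_{[t,T]}\pi\,dm_T,\quad
Q(s)=\int_{[s,T]}\D_s\pi\,dm_T,\quad
\lambda(t,s)=\E_s\int_{[0,t]}\Lambda\,dm_0,
\end{equation}
and $\lambda(s)=\lambda(s,s)$. If $b$, $\Sigma$ and $G$ are $C^1$ in $t$, then
\begin{equation}\label{dict}
H=\cH^\circ-\int_0^s\lambda(t,s)G'(t)\,dt.
\end{equation}
If $(\pi,\Lambda)$ is an adjoint pair, then $(p,Q,\lambda)$ solves \eqref{old}
with $\cH=H$.
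\end{proposition}

\begin{proof}
For $s<t$ we have, by the tower property and \eqref{DE},
\[
\E_s[p(t)]=\int_{[t,T]}\E_s[\pi]\,dm_T,\qquad
\D_sp(t)=\int_{[t,T]}\D_s\pi\,dm_T.
\]
At $t=s$ the right sides are $p(s)$ and $Q(s)$. Insert into \eqref{H} the
identities
\[
b(\tau,s)=b(s,s)+\int_s^\tau\partial_tb(t,s)\,dt,\qquad
G(\tau)=G(s)-\int_\tau^sG'(t)\,dt,
\]
and the analogue of the first for $\Sigma$. Exchanging the integrals in $\tau$
and $t$ gives \eqref{dict}. Next,
\begin{align*}
p(s)+\int_0^s\pi(t)\,dt&=\E_s\int_{[0,T]}\pi\,dm_T,\\
\lambda(s)-\E[\Lambda(0)]-\int_0^s\E_t[\Lambda(t)]\,dt
&=\E_s\int_{[0,T]}\big\{\Lambda(t)-\E_t[\Lambda(t)]\big\}\,m_0(dt).
\end{align*}
By \eqref{DE}, these martingales have the integrands $Q(s)$ and
$\int_{[0,s]}\D_s\Lambda\,dm_0$. Hence \eqref{ax}--\eqref{aw} imply \eqref{old}.
\end{proof}

Formula \eqref{dict} is the corrected Hamiltonian for a general generator. In
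two cases the second time variable of $\lambda$ is not needed, and one can start
from \eqref{old}.

\begin{corollary}\label{cor}
Let $b,\Sigma,g$ be $C^1$ in $t$. Suppose that either
\begin{description}
\item[(a)] we are in the BSDE case and use constant paths, so that
$\cH^-=\cH^+$; or
\item[(b)] $g$ does not depend on $w$.
\end{description}
Let $(p,Q,\lambda)$ be an adapted solution of \eqref{old} for $\cH=\cH^-$.
Suppose that $\cH$ is $C^1$ in $(x,y,w,v)$ and that
$Q,\partial_x\hat\cH,\partial_y\hat\cH,\partial_w\hat\cH$ are square integrable.
Then $\hat u$ has an adjoint pair with $H=\cH^-$ and the same $\lambda(T)$. Thus
Theorems \ref{suff} and \ref{nec} hold with $\cH^-$ in place of $H$.
\end{corollary}

\begin{proof}
For $0<s<T$ put $\pi(s)=\partial_x\hat\cH(s)$ and
$\Lambda(s)=\partial_y\hat\cH(s)$. Put $\pi(T)=p(T)$ and
$\Lambda(0)=\lambda(0)+\int_0^T\partial_w\hat\cH\,dM$. Then \eqref{cum} returns
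the given $p,Q,\lambda$, and
\[
\lambda(t,s)=\lambda(t)+\int_t^s\partial_w\hat\cH\,dM,\qquad t\le s.
\]
We have $G'=0$ in case (a) and $\partial_w\hat\cH=0$ in case (b). So
\eqref{dict} gives $H=\cH^-$, and \eqref{ax}, \eqref{ay} follow. Since
$\D_s\Lambda(t)=0$ for $0<t<s$, the right side of \eqref{aw} is
$\langle\partial_w\hat\cH(s),w(0)\rangle$. In both cases this equals the left
side.
\end{proof}

\section{Existence and uniqueness of the adjoint processes}

The existence of the adjoint processes is a hypothesis in \cite{AOY}, as it is
above. Since we have changed the Hamiltonian, we check that our hypotheses hold
in the usual setting. The arguments are standard weighted norm estimates. Here
$\mathcal W_s$ is the full path space, and the standing assumption remains in
force.

\medskip
\noindent\textbf{Assumptions (L)}
\begin{itemize}
\item The functions $b,\Sigma,g,\eta$ are $C^1$ in $(x,y,w,v)$, with derivatives
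bounded in norm by a constant $L>0$.
\item The functions $f,\varphi$ are $C^1$ in $(x,y,v)$, with gradients bounded by
$L(1+|x|+|y|+|v|)$ and $L(1+|x|)$, respectively.
\item $\mathcal U\subset L^2(ds\otimes P)$.
\end{itemize}

\begin{theorem}
Under (L), each $\hat u\in\mathcal U$ has exactly one adjoint pair. Moreover,
(N1) and (N2) hold for each direction \eqref{mu} such that
$\hat u+\epsilon\mu\in\mathcal U$ for small $|\epsilon|$.
\end{theorem}

\begin{proof}
For any multipliers, the process $\kappa\ge0$ defined by
\[
\kappa(s)^2=\int_{[s,T]}\big(|\E_s[\pi]|^2+|\D_s\pi|^2\big)\,dm_T
+\int_{[0,s]}|\E_s[\Lambda]|^2\,dm_0
\]
is square integrable by \eqref{bd}. By dominated convergence $H(s,\cdot)$ is
$C^1$, and
\begin{equation}\label{gb}
|\nabla H(s,x,y,w,v)|\le C\big(1+|x|+|y|+|v|+\kappa(s)\big).
\end{equation}

We solve \eqref{aw}, \eqref{ay}, \eqref{ax} in this order. Equation \eqref{aw}
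says that $\D_s\Lambda(t)=\E_s[\Lambda(t)]\nabla_w\hat g(t,s)$ for $s>t$. This is
a linear equation for the martingale $s\mapsto\E_s[\Lambda(t)]$, and it is
equivalent to
\[
\Lambda(t)=\ell(t)\Gamma(t,T),\qquad \ell(t)=\E_t[\Lambda(t)].
\]
Here $\Gamma(t,\cdot)$ is the stochastic exponential of
$\int_t^\cdot\nabla_w\hat g(t,s)\,dM(s)$, a martingale with
$\E_t[\Gamma(t,s)^2]\le e^{L^2T}$. Define, on adapted square integrable
processes,
\begin{align*}
S_1\ell(s)&=\int_0^s\ell(t)\Gamma(t,s)\,\partial_y\hat g(t,s)\,dt,\\
S_2\pi(s)&=\int_s^T\big\{\E_s[\pi(t)]\,\partial_x\hat b(t,s)
+\langle\D_s\pi(t),\partial_x\hat\Sigma(t,s)\rangle\big\}\,dt.
\end{align*}
Equation \eqref{ay} fixes $\ell(0)$ and reads $\ell=a_1+S_1\ell$. Once $\Lambda$
is known, \eqref{ax} fixes $\pi(T)$ and reads $\pi=a_2+S_2\pi$. In both equations
$a_i$ is a known adapted square integrable process. Let
$\|a\|_\beta^2=\E\int_0^Te^{\beta s}a(s)^2ds$. For $\beta>0$, the Cauchy--Schwarz
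inequality and \eqref{bd} give
\[
\|S_1\ell\|_{-\beta}^2\le\frac{L^2Te^{L^2T}}{\beta}\|\ell\|_{-\beta}^2,\qquad
\|S_2\pi\|_\beta^2\le\frac{2L^2(T+1)}{\beta}\|\pi\|_\beta^2.
\]
Both maps are contractions for large $\beta$. This proves the first assertion.

Now let $\Delta$ refer to any two admissible controls. The It\^o isometry and
Gronwall's lemma give $\sup_t\E|\Delta X(t)|^2\le C\|\Delta u\|^2$. For fixed
$t$, the adapted process
\[
y(r)=\Delta Y(t)-\int_t^r\Delta g(t,s)\,ds+\int_t^r\Delta W(t,s)\,dM(s),
\qquad t\le r\le T,
\]
ends at $\Delta\eta$. Apply It\^o's formula to $e^{\beta r}y(r)^2$ and use
$2y\Delta g\le\beta y^2+|\Delta g|^2/\beta$. For $m_0$-almost every $t$ we get
\[
\E\Big[e^{\beta t}|\Delta Y(t)|^2+\int_t^Te^{\beta s}|\Delta W(t,s)|^2ds\Big]
\le\E\Big[e^{\beta T}|\Delta\eta|^2
+\frac1\beta\int_t^Te^{\beta s}|\Delta g(t,s)|^2ds\Big].
\]
With $\beta=2L^2$, the contribution of $\Delta W$ to the right side is absorbed
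by the left side. Gronwall's lemma then shows that $u\mapsto(\Theta,X(T),Y(0))$
is Lipschitz in $L^2$, which gives (N1).

It also follows that the arguments of $\nabla H$ and $\Phi'$ in (N2) form compact
subsets of $L^2$ as $(\epsilon,\tau)$ ranges over a closed rectangle. Their
squares are therefore uniformly integrable. Now (N2) follows from \eqref{gb} and
$|\Phi'(x)|\le L(1+|x|+|\lambda(T)|)$.
\end{proof}

\section{Application: A utility with memory}

We solve a stochastic version of \eqref{toy}. It shows that a change of sign
alone does not repair the Hamiltonian of \cite{AOY}.

\begin{example}
Let $\mathbb G=\mathbb F$ and $\mathbb U=\R$, and admit all square integrable
predictable controls. Fix $c\in\R$, write $z$ for the Brownian component of $w$,
and take
\[
\xi=b=\eta=\varphi=0,\quad\Sigma=0,\quad\psi(y)=y,\quad f=-v^2/2,\quad
g=cz+(s-t)v.
\]
For $i=0,1$, let $(y_i,w_i)$ be the square integrable solution of the linear BSDE
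with driver $cz+s^iu(s)$ and terminal value $0$. Then \eqref{Y} is solved by
\[
Y(t)=y_1(t)-ty_0(t),\qquad W(t,s)=w_1(s)-tw_0(s).
\]
In particular, $W$ has the smoothness in $t$ required in \cite{AOY}.

Put $\mathcal E(s)=\exp(cB(s)-c^2s/2)$. For every control, an adjoint pair is
given by $\pi=0$, $\Lambda(0)=\mathcal E(T)$ and $\Lambda(t)=0$ for $t>0$. The
Hamiltonian is $H=-v^2/2+\mathcal E(s)(cz(0)+sv)$, with maximiser
$u^*(s)=s\mathcal E(s)$. Lemma~\ref{lem} gives
\[
J(u)-J(u^*)=-\frac12\,\E\int_0^T(u-u^*)^2ds.
\]
Thus $u^*$ is the only optimal control and the only critical point of $J$, up to
null sets.

On the other hand,
\[
\cH^\pm=-v^2/2+c\lambda(s)z(s)\pm\int_0^s\lambda(t)\big(cz'(t)-v\big)\,dt.
\]
This function is concave for all values of the adjoint variables. For every
control, \eqref{old} gives $p=0$, $Q=0$ and $\lambda=\mathcal E$, so the
maximiser is
\[
u^\pm(s)=\mp\int_0^s\mathcal E(t)\,dt.
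\]
None of this changes if $z'(t)=\partial_tZ(t,s)$ is treated as a given process.

The controls $u^+$ and $u^*$ have opposite signs. Hence both principles fail for
the printed Hamiltonian $\cH^+$, even when $c=0$. If $c\ne0$, then $u^-$ has
finite variation and $u^*$ does not, so both principles fail for $\cH^-$ too.

Finally, changing $u^*$ at a single time preserves statement (i) of
Theorem~\ref{nec} and destroys the equality in (ii) at that time. So ``almost
every $t$'' cannot be replaced by ``every $t$''.
\end{example}

The next example explains the amendment to the concavity condition.

\begin{example}
Let $\mathbb U=\R$ and admit all bounded $\mathbb G$-predictable controls. Take
$b=v$, $\eta(x)=-x^2$ and $\psi(y)=-y$, and let all other data vanish. Then
$J(u)=\E[(\int_0^Tu\,ds)^2]$. At $\hat u=0$ we have $\lambda=-1$, $p=0$ and
$Q=0$, so the Hamiltonian vanishes. The functions $\eta,\varphi,\psi$ are concave
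and the maximum condition holds, yet $\hat u$ is not optimal. Here
$\Phi(x)=x^2$ is not concave.
\end{example}

\section{Appendix}

\subsection{The operators $\E_s$ and $\D_s$}

In stochastic integrals we always use predictable versions of the integrands.
Uniqueness in the representation theorem gives
\begin{equation}\label{DE}
\D_s\E_t[F]=1_{\{s\le t\}}\D_sF,
\end{equation}
and the It\^o isometry gives
\begin{equation}\label{bd}
\E\int_0^T\big(|\E_s[F]|^2+|\D_sF|^2\big)\,ds\le(T+1)\,\E[F^2].
\end{equation}
Thus $F\mapsto(\E_\cdot[F],\D F)$ is a bounded linear operator between $L^2$
spaces. It therefore commutes with integration over a parameter $t$ against a
finite measure $m$, and it maps $L^2(m\otimes P)$ into
$L^2(m\otimes ds\otimes P)$. This supplies the jointly measurable versions used
in \eqref{H}.

\subsection{The link with Hida--Malliavin derivatives}

For $F\in L^2(\mathcal F_T)$, the generalised Clark--Ocone formula
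\cite{AOPU}, \cite{DOP} states that
\begin{equation}\label{CO}
\D_sF=\big(\E[D_sF\mid\mathcal F_s],\ \E[D_{s,\cdot}F\mid\mathcal F_s]\big),
\end{equation}
where $D_s$ and $D_{s,e}$ are the Hida--Malliavin derivatives for $B$ and
$\tilde N$. We use it only to match our notation with that of \cite{AOY}.

\end{document}
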